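# A short proof of critical statistics for non-Hermitian matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** García-García, Nishigaki and Verbaarschot proposed a complex random matrix model with a temperature parameter, and found that it has critical statistics at weak nonhermiticity. We give a short proof of this result for every fixed positive value of the scaled temperature and of the nonhermiticity parameter. There are two main steps. Newton's inequalities show that the correlation functions of the matrix model equal the grand canonical determinants up to an explicit factor. The grand canonical kernel is then written as an average of Gaussians, so that its limit follows by dominated convergence. No saddle point analysis and no asymptotics of special functions are needed. In the large matrix limit the number variance is asymptotically linear, with a slope that is exactly independent of the nonhermiticity. The same argument gives the limiting kernels at the edge and, for zero eccentricity, at strong nonhermiticity. We also correct the constant term in the original expansion of the number variance.

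## 1 Introduction

The eigenvalues of a Gaussian complex matrix form a determinantal process, as was shown by Ginibre [1]. Fyodorov, Khoruzhenko and Sommers [2] found a crossover between this process and the Wigner-Dyson statistics of Hermitian matrices. It takes place when the imaginary parts of the eigenvalues are as small as the spacing of their real parts, a regime known as weak nonhermiticity. A different deformation of Wigner-Dyson statistics is due to Moshe, Neuberger and Shapiro [3]. Their eigenvalues are distributed as free fermions at finite temperature, and the number variance grows linearly with a slope between zero and one. This behavior is called critical statistics.

The two deformations were combined by García-García, Nishigaki and Verbaarschot [4]. Their main result is the bulk kernel at weak nonhermiticity, together with the conclusion that the slope of the number variance is, to lowest order in the temperature, that of the Hermitian model. Their derivation assumes that the matrix model may be replaced by a grand canonical ensemble. The kernel is then resummed in terms of zero temperature kernels. These are evaluated from a double integral by a saddle point approximation and the asymptotics of the incomplete $\Gamma$-function.

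Rigorous results are available for the two parent models. Johansson [5] obtained the scaling limits of the grand canonical Hermitian model. Liechty and Wang [6] treated the Hermitian matrix model itself by analyzing a contour integral over complex fugacities. At zero temperature, Akemann, Duits and Molag [7] derived the non-Hermitian kernels from Mehler's formula by steepest descent on a single contour. For finite ground sets, determinantal processes of fixed and of variable size were compared by a saddle point method in [8].

In this article both asymptotic problems, the change of ensemble and the limit of the kernel, are solved without a saddle point. For the first, we reduce the comparison to occupation probabilities, as in [8], and bound these from both sides by products of Fermi factors. Recursions for canonical occupation numbers are well known (see [9]), and convexity in the particle number was used for bosons in [10]. For the second, we write the Fermi factor as an average of Boltzmann factors at complex temperatures. Obtaining Fermi statistics from Boltzmann statistics by such a transform is an old device [11], and Dean, Le Doussal, Majumdar and Schehr [12] derived local kernels of trapped fermions from the short-time propagator. What makes the present proof short is that the average is dominated by the Cauchy-Schwarz inequality alone. The zero temperature kernel never appears.

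Two formulas of [4] are modified. The bulk kernel there is written with fugacity $e^{1/h}$, where $h$ is the scaled temperature. The exact value is $e^{1/h}-1$, as in [5, 6], and the relative difference is exponentially small at low temperature. In addition, the constant term of the number variance cannot be independent of $h$, as it is in [4]. We give its exact value.

The model and the main result are stated in section 2, where the joint eigenvalue distribution is also derived. Section 3 contains the two main steps. They are applied to strong nonhermiticity in section 4 and to weak nonhermiticity in section 5. The number variance is computed in section 6, and section 7 is a summary. Sections 4 and 5.2 are not needed for the main result.

## 2 The model

Let $0\le\tau<1$, $\beta>0$ and $q=e^{-\beta}$. The ensemble of [4] consists of complex $n\times n$ matrices with density proportional to

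$$
e^{-a_1\mathrm{Tr}\,C^\dagger C-a_2\mathrm{Re}\,\mathrm{Tr}\,C^2}\int dU\,e^{a_3\mathrm{Tr}\,UCU^\dagger C^\dagger},\tag{1}
$$

where $dU$ is the Haar measure of $\mathrm U(n)$ and

$$
a_1=\frac1{1-\tau^2},\qquad a_2=-\frac{\tau}{1-\tau^2}+\frac{q^2\tau}{1-q^2\tau^2},\qquad a_3=\frac q{1-q^2\tau^2}.
$$

The parameter $\alpha$ of [4] is $q\tau$. We write $P$ for the symmetric probability density of the eigenvalues and

$$
R_m(z_1,\dots,z_m)=\frac{n!}{(n-m)!}\int P\,d^2z_{m+1}\cdots d^2z_n
$$

for the correlation functions. The main result is the following.

**Theorem.** *(A) For all $n$, $0\le\tau<1$ and $\beta>0$, the function (1) is nonnegative and integrable, and*

$$
P(z_1,\dots,z_n)\propto e^{-\sum_i(a_1|z_i|^2+a_2\mathrm{Re}\,z_i^2)}\det\big[e^{a_3z_iz_j^*}\big].\tag{2}
$$

*(B) Fix $a>0$, $h>0$ and $x\in\mathbb R$, and let $n\to\infty$ with $\tau^2=1-a^2/n$ and $\beta=1/(hn)$. Put*

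$$
f(p)=\frac1{1+e^{(p^2-\mu)/h}},\qquad \mu=h\log(e^{1/h}-1)-\frac{x^2}4 .
$$

*For each fixed $m$ and $z_i=x\sqrt n+u_i/\sqrt n$, the function $n^{-m}R_m(z_1,\dots,z_m)$ converges to $\det[\mathcal K(u_i,u_j)]$, locally uniformly in $u_1,\dots,u_m\in\mathbb C$. Here, with $y=\mathrm{Im}\,u$ and $y'=\mathrm{Im}\,v$,*

$$
\mathcal K(u,v)=\frac{e^{-(y^2+y'^2)/a^2}}{\pi a\sqrt{2\pi}}\int_{-\infty}^\infty dp\,f(p)\,e^{-a^2p^2/2+ip(u-v^*)}.\tag{3}
$$

*(C) In the limit (B), the number of eigenvalues in the strip $|\mathrm{Re}\,z-x\sqrt n|<\ell/(2\sqrt n)$, with $\ell>0$ fixed, has a limiting mean $L=\ell\int f\,dp/2\pi$ and a limiting variance $\Sigma^2(L)$. As $L\to\infty$,*

$$
\Sigma^2(L)=\chi L+c+O(e^{-\kappa L}),\qquad \chi=\frac{\int f(1-f)\,dp}{\int f\,dp}\in(0,1),\tag{4}
$$

*where $c$, $\kappa>0$ and the implied constant depend on $a,h,x$. The slope $\chi$ does not depend on $a$. For fixed $|x|<2$ it equals $h/(2-x^2/2)+O(h^3)$ as $h\to0$.*

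To prove (A), consider $I(A,B)=\int dU\,e^{\mathrm{Tr}\,UAU^\dagger B}$. For real diagonal matrices with distinct entries $A_i$ and distinct entries $B_j$, the Harish-Chandra-Itzykson-Zuber formula [13] states that

$$
I(A,B)=\mathrm{const}\cdot\frac{\det[e^{A_iB_j}]}{\Delta(A)\Delta(B)},\tag{5}
$$

where $\Delta$ is the Vandermonde determinant and the constant is positive. By analyticity it also holds for complex diagonal matrices.

Now $I$ is entire, symmetric in $A$ and $B$, and invariant under unitary conjugation of either argument. For upper triangular $T$, let $T(t)$ have entries $t^{k-j}T_{jk}$, $j\le k$. This is a polynomial in $t$, and for $|t|=1$ it is unitarily conjugate to $T$. The entire function $I(T(t),B)$ is therefore constant. At $t=0$ only the diagonal of $T$ remains. By the Schur decomposition, $I$ thus depends only on the eigenvalues of its arguments, and (5) holds for general complex matrices. This is Weyl's unitary trick, and it replaces the counting of indices in [4].

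Next write $C=VTV^\dagger$, with $V$ unitary and $T$ upper triangular with diagonal $z_1,\dots,z_n$. The Jacobian of this decomposition is proportional to $|\Delta(z)|^2$ [14, ch. 15], which cancels the denominator of $I(a_3C,C^\dagger)$. The off-diagonal entries of $T$ occur only in the Gaussian $e^{-a_1\mathrm{Tr}\,T^\dagger T}$, and integrating them out gives (2). Positivity and integrability will be read off from (8) below.

Define polynomials $H_k$ by $\sum_kH_k(z)t^k/k!=e^{tz-\tau t^2/2}$, and put

$$
\phi_k(z)=\frac{H_k(z)}{\sqrt{k!}}\,W(z),\qquad W(z)=\frac{1}{\sqrt\pi\,(1-\tau^2)^{1/4}}\exp\Big[-\frac{z^2}{2(1+\tau)}-\frac{(\mathrm{Im}\,z)^2}{1-\tau^2}\Big].
$$

These functions are orthonormal on $\mathbb C$ [15]. Indeed, $|W|^2$ is the centered Gaussian density with $\langle|z|^2\rangle=1$ and $\langle z^2\rangle=\tau$, so that $\langle e^{tz-\tau t^2/2}e^{t'z^*-\tau t'^2/2}\rangle=e^{tt'}$.

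Mehler's formula states that, for complex $z,w,Q$ with $|Q|\tau<1$,

$$
\sum_{k\ge0}\frac{Q^k}{k!}H_k(z)H_k(w)=\frac1{\sqrt{1-Q^2\tau^2}}\exp\frac{Qzw-Q^2\tau(z^2+w^2)/2}{1-Q^2\tau^2}.\tag{6}
$$

All square roots are principal. Let $M_Q(z,w)=\sum_kQ^k\phi_k(z)\phi_k(w)^*$. In the variables $z\pm w^*$, eq. (6) becomes

$$
\begin{aligned}
M_Q(z,w)={}&\frac{e^{-[(\mathrm{Im}\,z)^2+(\mathrm{Im}\,w)^2]/(1-\tau^2)}}{\pi\sqrt{(1-\tau^2)(1-Q^2\tau^2)}}\\
&\times\exp\Big[-\frac{(1-Q)(z+w^*)^2}{4(1+\tau)(1+Q\tau)}-\frac{(1+Q)(z-w^*)^2}{4(1+\tau)(1-Q\tau)}\Big].
\end{aligned}\tag{7}
$$

By (6), the right side of (2) is a positive constant times $\det[M_q(z_i,z_j)]$. For a set $S$ of $j$ nonnegative integers, put $q^S=\prod_{k\in S}q^k$ and $\Phi_S=\det[\phi_k(z_i)]_{k\in S,\,i\le j}$. The Cauchy-Binet formula and orthonormality give

$$
P=\frac1{n!\,Z_n}\sum_{|S|=n}q^S|\Phi_S|^2,\qquad Z_n=\sum_{|S|=n}q^S<\infty.\tag{8}
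$$

This proves (A). Eq. (8) is the representation of the model, found in [4], as $n$ fermions which occupy a random set $S$ of levels with probability $q^S/Z_n$.

## 3 Correlation functions at finite $n$

In this section $n$, $\tau$ and $\beta$ are arbitrary. We define

$$
F(t)=\frac t{1+t},\qquad \zeta=e^{n\beta}-1,\qquad K(z,w)=\sum_{k\ge0}F(\zeta q^k)\,\phi_k(z)\phi_k(w)^* .
$$

### 3.1 Comparison with the grand canonical ensemble

We will show that, for $1\le m\le n$ and all $z_1,\dots,z_m$,

$$
\Big(1-m\beta-\frac mn\Big)_+^m\det[K(z_i,z_j)]\;\le\;R_m\;\le\;\Big(1+\frac1n\Big)^m\det[K(z_i,z_j)],\tag{9}
$$

where $t_+=\max(t,0)$.

Expand $\Phi_S$ in (8) in minors of its first $m$ variables, and integrate over the others using orthonormality. Expand $\det K$ by the Cauchy-Binet formula. The results are

$$
R_m=\sum_{|J|=m}\mathrm{Prob}(J\subset S)\,|\Phi_J|^2,\qquad \det[K(z_i,z_j)]=\sum_{|J|=m}\Big(\prod_{k\in J}F(\zeta q^k)\Big)|\Phi_J|^2 .
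$$

All terms are nonnegative, so it suffices to compare the coefficients.

Let $Z_j^J$ be the partition function of $j$ fermions with the finite set of levels $J$ removed. It is the $j$th elementary symmetric function of the numbers $q^k$, $k\notin J$. Put $\zeta_j^J=Z_{j-1}^J/Z_j^J$, with $Z_{-1}^J=0$. Elementary symmetric functions of positive numbers satisfy Newton's inequality $e_{j-1}e_{j+1}\le e_j^2$ [16, §2.22], which passes to summable sequences by taking limits. Hence $\zeta_j^J$ is nondecreasing in $j$.

If $k\notin J$ and $J'=J\cup\{k\}$, then

$$
Z_j^J=Z_j^{J'}+q^kZ_{j-1}^{J'} .\tag{10}
$$

For $j\ge1$, this shows that $\zeta_j^J$ is a weighted average of $\zeta_{j-1}^{J'}$ and $\zeta_j^{J'}$. Consequently $\zeta_j^J\le\zeta_j^{J'}\le\zeta_{j+1}^J$, and by iteration

$$
\zeta_j\le\zeta_j^J\le\zeta_{j+|J|},\qquad \zeta_j\equiv\zeta_j^\emptyset .\tag{11}
$$

Since $\mathrm{Prob}(J\subset S)=q^JZ^J_{n-|J|}/Z_n$, eq. (10) also gives

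$$
\mathrm{Prob}(J'\subset S)=\mathrm{Prob}(J\subset S)\;F\big(\zeta^{J'}_{n-|J|}\,q^k\big).
$$

Build up a set $J$ of size $m$ one level at a time. By (11), each fugacity that occurs lies between $\zeta_{n-m+1}$ and $\zeta_{n+1}$. Therefore

$$
\prod_{k\in J}F(\zeta_{n-m+1}q^k)\le\mathrm{Prob}(J\subset S)\le\prod_{k\in J}F(\zeta_{n+1}q^k).\tag{12}
$$

It remains to compute $\zeta_j$. Removing level $0$ amounts to shifting all levels by one, so (10) gives $Z_j=q^jZ_j+q^{j-1}Z_{j-1}$. Thus $\zeta_j=e^{(j-1)\beta}-e^{-\beta}$. Using $1-e^{-t}\le t\le e^t-1$ we find

$$
\frac{\zeta_{n+1}}\zeta=1+\frac{1-e^{-\beta}}{e^{n\beta}-1}\le1+\frac1n,\qquad 
\frac{\zeta_{n-m+1}}\zeta\ge1-\frac{1-e^{-m\beta}}{1-e^{-n\beta}}\ge1-m\beta-\frac mn .
$$

For $b,t>0$ the ratio $F(bt)/F(t)$ lies between $1$ and $b$. Hence (12) implies (9).

In particular, whenever $n\to\infty$ and $\beta\to0$ at fixed $m$, we have $R_m=(1+o(1))\det K$ uniformly in all arguments. In each regime below it is therefore enough to find the limit of $K$.

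### 3.2 The kernel as an average of Gaussians

The Fourier integral $\int d\nu\,e^{i\nu\xi}/\cosh\pi\nu=1/\cosh(\xi/2)$, with $\xi=\log t$, reads

$$
F(t)=\int_{-\infty}^\infty\frac{d\nu}{2\cosh\pi\nu}\,t^s,\qquad s=\tfrac12+i\nu .\tag{13}
$$

By the Cauchy-Schwarz inequality, for every $\nu$,

$$
|M_{q^s}(z,w)|\le\sum_kq^{k/2}|\phi_k(z)\phi_k(w)|\le\big[M_{\sqrt q}(z,z)\,M_{\sqrt q}(w,w)\big]^{1/2}.\tag{14}
$$

We may thus insert (13) in the definition of $K$ and sum under the integral:

$$
K(z,w)=\int_{-\infty}^\infty\frac{d\nu}{2\cosh\pi\nu}\,\zeta^sM_{q^s}(z,w).\tag{15}
$$

This gives the following rule. Let $\tau,\beta,z,w$ and a normalization $c_n>0$ depend on $n$. Suppose that $c_n\zeta^{1/2}M_{\sqrt q}$ remains bounded at $(z,z)$ and at $(w,w)$. Suppose also that for each fixed $s$ with $\mathrm{Re}\,s=1/2$,

$$
c_n\,\zeta^sM_{q^s}(z,w)\to\int e^{-sE(t)}\,d\eta(t),\tag{16}
$$

where $E$ is real and $\int e^{-E/2}\,d|\eta|<\infty$. Then

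$$
c_nK(z,w)\to\int\frac{d\eta(t)}{1+e^{E(t)}} .\tag{17}
$$

Indeed, by (14) dominated convergence applies in (15). Fubini's theorem and (13) then give (17).

In every application, the boundedness assumption is the case $z=w$, $s=1/2$ of (16). The computations of (16) are unchanged if the local coordinates of $z$ and $w$ vary along convergent sequences, so the convergence in (17) is locally uniform. All that is left is to take limits of the elementary function (7) at $Q=e^{-s\beta}$.

## 4 Strong nonhermiticity

As in [4], we consider zero eccentricity, $\tau=0$. By rotation invariance of the model we may take $z=x\sqrt n+u$ and $w=x\sqrt n+v$ with fixed $x\ge0$. Throughout, $h>0$ is fixed. At $Q=1$, eq. (7) gives

$$
G(u,v)\equiv M_1(z,w)=\frac1\pi e^{-(\mathrm{Im}\,u)^2-(\mathrm{Im}\,v)^2-(u-v^*)^2/2}.
$$

This is the Ginibre kernel, up to phases that cancel in determinants.

First let $\beta=1/(h\sqrt n)$ and $x<1$. We have $1-F(t)\le1/t$ and $M_{1/q}(z,z)=e^{(e^\beta-1)|z|^2}/\pi$. The Cauchy-Schwarz inequality therefore gives

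$$
|K(z,w)-G(u,v)|\le\zeta^{-1}\big[M_{1/q}(z,z)M_{1/q}(w,w)\big]^{1/2}=e^{-(1-x^2)\sqrt n/h+O(1)} .
$$

Thus the correlations inside the disk are those of the Ginibre ensemble.

At the surface, $x=1$, with the same $\beta$, put $\lambda=s/h$. Then

$$
\tfrac14(1-Q)(z+w^*)^2=sn\beta-\tfrac12\lambda^2+\lambda(u+v^*)+o(1).
$$

Since $\zeta^se^{-sn\beta}\to1$,

$$
\zeta^sM_{q^s}(z,w)\to G(u,v)\,e^{\lambda^2/2-\lambda(u+v^*)}=G(u,v)\int\frac{dt}{\sqrt{2\pi}}\,e^{\lambda t-(t+u+v^*)^2/2}.
$$

The rule (17) yields

$$
K(z,w)\to G(u,v)\int\frac{dt}{\sqrt{2\pi}}\,\frac{e^{-(t+u+v^*)^2/2}}{1+e^{-t/h}} .\tag{18}
$$

An integration by parts turns this into the error function representation of [4].

Finally, at the higher temperature $\beta=1/(hn)$ we have $\zeta=e^{1/h}-1$ and $M_{q^s}(z,w)\to e^{-sx^2/h}G(u,v)$ for every $x$. With a point mass for $\eta$, eq. (17) gives

$$
K(z,w)\to F(\zeta e^{-x^2/h})\,G(u,v).\tag{19}
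$$

For large $h$ the prefactor is $1/h+O(h^{-2})$, in agreement with [4].

## 5 Weak nonhermiticity

From now on $\tau^2=1-a^2/n$, and $a,h>0$ are fixed as $n\to\infty$.

### 5.1 The bulk

Let $\beta=1/(hn)$, $z=x\sqrt n+u/\sqrt n$ and $w=x\sqrt n+v/\sqrt n$. Then $\zeta=e^{1/h}-1$, and

$$
n(1-Q)\to\frac sh,\qquad n(1-Q\tau)\to\sigma\equiv\frac sh+\frac{a^2}2,\qquad \mathrm{Re}\,\sigma>0 .
$$

The factors $1+\tau$, $1+Q$ and $1+Q\tau$ tend to $2$. Substitution in (7) gives

$$
\begin{aligned}
\frac{\zeta^s}nM_{q^s}(z,w)&\to\frac{e^{-(y^2+y'^2)/a^2}}{\pi a\sqrt{2\sigma}}\;e^{s\mu/h-(u-v^*)^2/(4\sigma)}\\
&=\frac{e^{-(y^2+y'^2)/a^2}}{\pi a\sqrt{2\pi}}\int dp\;e^{-s(p^2-\mu)/h}\,e^{-a^2p^2/2+ip(u-v^*)} .
\end{aligned}
$$

This is (16) with $E(p)=(p^2-\mu)/h$. Hence $K(z,w)/n\to\mathcal K(u,v)$, and (9) proves part (B).

The bulk kernel of [4] is $n\mathcal K$ with $\mathrm{Re}(u-v)=\pi r$ and with $\mu$ replaced by $1-x^2/4$. It also carries a phase $e^{ix(y-y')/2}$, which cancels in determinants.

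For the low temperature limit we introduce the real even function $\hat f(r)=\int f(p)e^{ipr}dp/2\pi$. In terms of it,

$$
\mathcal K(u,v)=\frac{e^{-(y^2+y'^2)/a^2}}{\pi a^2}\int dt\,\hat f(t)\,e^{-(t-u+v^*)^2/(2a^2)} .\tag{20}
$$

Let $\theta$ be a random variable with density $1/(4\cosh^2(\theta/2))$, so that $\langle e^{i\omega\theta}\rangle=\pi\omega/\sinh\pi\omega$. Then $f(p)=\mathrm{Prob}(p^2<\mu+h\theta)$, and therefore

$$
\hat f(r)=\frac1{\pi r}\Big\langle\sin\Big(r\sqrt{(\mu+h\theta)_+}\Big)\Big\rangle .
$$

At $x=0$ the difference $\mu-1$ is exponentially small as $h\to0$. Moreover $|\sqrt{(1+t)_+}-1-t/2|\le t^2/2$ for all real $t$. Replacing the square root by $1+h\theta/2$ thus gives, uniformly in $r$,

$$
\hat f(r)=\frac h2\,\frac{\sin r}{\sinh(\pi hr/2)}+O(h^2).\tag{21}
$$

Inserting (21) in (20) yields the small $h$ kernel of [4]. Since $(y+y')^2/2\le y^2+y'^2$, the error is $O(h^2/a)$, uniformly in $u$ and $v$.

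### 5.2 The edge

Let $\beta=1/(hn^{1/3})$ and $z=2\sqrt n+\xi n^{-1/6}+iyn^{-1/2}$, and define $w$ in the same way with $\xi',y'$. Put $\lambda=s/h$ and $b=s\beta=\lambda n^{-1/3}$. Then $(1-Q\tau)/b\to1$, and

$$
\frac{1-Q}{(1+\tau)(1+Q\tau)}=\frac b4-\frac{b^3}{48}+O(n^{-4/3}),\qquad \frac{(z+w^*)^2}4=4n+2(\xi+\xi')n^{1/3}+O(1).
$$

The divergent factor $e^{-nb}$ in (7) is canceled by $\zeta^s$, and we obtain

$$
\frac{\zeta^s}{n^{2/3}}M_{q^s}(z,w)\to\sqrt{\frac2\pi}\,\frac{e^{-(y^2+y'^2)/a^2}}a\cdot\frac{e^{\lambda^3/12-\lambda(\xi+\xi')/2-(\xi-\xi')^2/(4\lambda)}}{\sqrt{4\pi\lambda}} .
$$

For $\lambda>0$ the last fraction equals $\int dt\,e^{\lambda t}\mathrm{Ai}(\xi+t)\mathrm{Ai}(\xi'+t)$; see [17] or [5, eq. (2.1)]. By the Cauchy-Schwarz inequality this integral converges absolutely for $\mathrm{Re}\,\lambda>0$, and the identity extends there by analyticity. The rule (17) now gives the factorized edge kernel found in [4],

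$$
n^{-2/3}K(z,w)\to\sqrt{\frac2\pi}\,\frac{e^{-(y^2+y'^2)/a^2}}a\int dt\,\frac{\mathrm{Ai}(\xi+t)\,\mathrm{Ai}(\xi'+t)}{1+e^{-t/h}} .\tag{22}
$$

The normalization $n^{-2/3}$ is the Jacobian of the change of variables.

## 6 Number variance

We return to the bulk scaling and prove (C). The mean and the variance of the number of eigenvalues in the strip are expressed by integrals of $R_1$ and $R_2$. As the strip is unbounded, we need a majorant. From $F(t)\le t$ and (7),

$$
K(z,z)\le\zeta M_q(z,z)\le\frac{\zeta}{\pi\sqrt{(1-\tau^2)(1-q^2\tau^2)}}\exp\Big[-\frac{(1-q)(\mathrm{Im}\,z)^2}{(1-\tau)(1-q\tau)}\Big].
$$

Thus $K(z,z)/n\le Be^{-\delta y^2}$ for large $n$, with $B,\delta>0$ independent of $n$. By (9), $R_1(z)\le2K(z,z)$ and $R_2(z,w)\le4K(z,z)K(w,w)$. Dominated convergence shows that the mean and the variance tend to

$$
L=\int_D\mathcal K(u,u)\,d^2u,\qquad \Sigma^2=L-\int_D\int_D|\mathcal K(u,v)|^2\,d^2u\,d^2v,
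$$

where $D=\{|\mathrm{Re}\,u|<\ell/2\}$.

To integrate over the imaginary parts, put $r=\mathrm{Re}(u-v)$ and write (3) as

$$
\mathcal K(u,v)=\int\frac{dp}{2\pi}f(p)\,e^{ipr}g_p(y)g_p(y'),\qquad g_p(y)=\Big(\frac2{\pi a^2}\Big)^{1/4}e^{-(y+a^2p/2)^2/a^2}.
$$

We have $\int g_pg_{p'}\,dy=e^{-a^2(p-p')^2/8}$. It follows that $L=\rho\ell$ with $\rho=\int f\,dp/2\pi$, and that

$$
Y(r)\equiv\int dy\,dy'\,|\mathcal K|^2=\int\frac{dp\,dp'}{(2\pi)^2}f(p)f(p')\,e^{i(p-p')r-a^2(p-p')^2/4}=(\gamma_a*\hat f^{\,2})(r),\tag{23}
$$

where $\gamma_a(r)=e^{-r^2/a^2}/(a\sqrt\pi)$.

The nonhermiticity enters only through convolution with the probability density $\gamma_a$, which preserves the total integral. Hence $\int Y\,dr=\int f^2\,dp/2\pi=(1-\chi)\rho$ for every $a$. We obtain the exact formula

$$
\Sigma^2(L)=L-\int(\ell-|r|)_+Y(r)\,dr=\chi L+\int\min(|r|,\ell)\,Y(r)\,dr .\tag{24}
$$

The function $f$ is analytic, with Gaussian decay, in a strip around the real axis. Therefore $\hat f$ and $Y$ decay exponentially. This proves (4), with

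$$
c=\int|r|\,Y(r)\,dr .\tag{25}
$$

To expand the slope, use the variable $\theta$ of section 5.1. We have

$$
\int f\,dp=2\big\langle(\mu+h\theta)^{1/2}\big\rangle,\qquad\int f(1-f)\,dp=h\big\langle(\mu+h\theta)^{-1/2}\big\rangle,
$$

where both integrands are set to zero for $\mu+h\theta\le0$. The second identity is the substitution $p^2=\mu+h\theta$. For $|x|<2$ and $h\to0$, $\mu$ is exponentially close to $1-x^2/4>0$, and the region $|h\theta|>\mu/2$ gives an exponentially small contribution. In the remaining region we use Taylor's formula, whose linear term drops out by symmetry. Thus $\chi=h/(2\mu)+O(h^3)$. This completes the proof of the theorem.

We close with a comparison to the formulas of [4] at $x=0$. Inserting (21) in (23) and (24) gives their small $h$ expression for the number variance, with an error $O(h^2)$ at fixed $L$. (In [4] the $h=0$ part of that expression is written in the Fourier variable.) The bound $Y\le\rho/(a\sqrt\pi)$ gives

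$$
0\le1-\frac{\Sigma^2(L)}L\le\frac{\ell}{a\sqrt\pi},
$$

which is their Poisson behavior for strips narrow compared to $a$.

For the constant term, write $c=\int\hat f(r)^2m_a(r)\,dr$ with $m_a(r)=\int|r+t|\gamma_a(t)\,dt$. The function $m_a$ is even, with $m_a(0)=a/\sqrt\pi$ and $m_a''=2\gamma_a$. At fixed $h$ and large $a$ this gives

$$
c=\frac{(1-\chi)\rho\,a}{\sqrt\pi}+O(1/a).
$$

The coefficient of $a$ tends to $\pi^{-3/2}$ as $h\to0$, in agreement with [2, 4].

On the other hand, $m_a(r)\ge|r|$. Eq. (21) and Fatou's lemma then show that, for every $a$,

$$
\liminf_{h\to0}c\ge\int\frac{\sin^2r}{\pi^2|r|}\,dr=\infty .
$$

The $h$-independent constant $a/\pi^{3/2}-\gamma/\pi^2$ (with $\gamma$ the Euler constant) in the arXiv version of [4] must therefore be replaced by (25). The slope is not affected.

## 7 Conclusions

We have proved that the matrix model of [4] has critical statistics at weak nonhermiticity, for all fixed $a,h>0$. The inequality (9) takes the place of an asymptotic analysis in the fugacity. The identity (15) takes the place of an asymptotic analysis of the zero temperature kernel. Together they reduce each scaling limit considered here to a Taylor expansion of the Gaussian (7).

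Eq. (23) shows why the slope is stable. Weak nonhermiticity smears the two-point function of the real parts by a normalized Gaussian, and the slope depends only on the integral of that function. In all our statements the limit $n\to\infty$ is taken before $L\to\infty$ or $h\to0$. The numerical observations in [4], and its prediction about multifractal wave functions in open systems, are outside the scope of this article.

## References

[1] J. Ginibre, J. Math. Phys. **6** (1965) 440.

[2] Y.V. Fyodorov, B.A. Khoruzhenko and H.-J. Sommers, Phys. Rev. Lett. **79** (1997) 557; Ann. Inst. H. Poincaré Phys. Théor. **68** (1998) 449.

[3] M. Moshe, H. Neuberger and B. Shapiro, Phys. Rev. Lett. **73** (1994) 1497.

[4] A.M. García-García, S.M. Nishigaki and J.J.M. Verbaarschot, *Critical statistics for non-Hermitian matrices*, arXiv:cond-mat/0202151.

[5] K. Johansson, *From Gumbel to Tracy-Widom*, arXiv:math/0510181.

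[6] K. Liechty and D. Wang, *Asymptotics of free fermions in a quadratic well at finite temperature and the Moshe-Neuberger-Shapiro random matrix model*, arXiv:1706.06653.

[7] G. Akemann, M. Duits and L.D. Molag, *The elliptic Ginibre ensemble: a unifying approach to local and global statistics for higher dimensions*, arXiv:2203.00287.

[8] S. Barthelmé, P.-O. Amblard and N. Tremblay, *Asymptotic equivalence of fixed-size and varying-size determinantal point processes*, arXiv:1803.01576.

[9] K. Schönhammer, *Deviations from Wick's theorem in the canonical ensemble*, arXiv:1707.05111.

[10] A. Sütő, *Correlation inequalities for noninteracting Bose gases*, arXiv:math-ph/0309003.

[11] E.H. Sondheimer and A.H. Wilson, Proc. Roy. Soc. A **210** (1951) 173.

[12] D.S. Dean, P. Le Doussal, S.N. Majumdar and G. Schehr, *Non-interacting fermions at finite temperature in a d-dimensional trap: universal correlations*, arXiv:1609.04366.

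[13] Harish-Chandra, Amer. J. Math. **79** (1957) 87; C. Itzykson and J.-B. Zuber, J. Math. Phys. **21** (1980) 411.

[14] M.L. Mehta, *Random Matrices*, 3rd ed., Elsevier, 2004.

[15] P. Di Francesco, M. Gaudin, C. Itzykson and F. Lesage, Int. J. Mod. Phys. A **9** (1994) 4257.

[16] G.H. Hardy, J.E. Littlewood and G. Pólya, *Inequalities*, 2nd ed., Cambridge University Press, 1952.

[17] A. Okounkov, *Generating functions for intersection numbers on moduli spaces of curves*, Int. Math. Res. Not. **2002**, no. 18, 933.
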